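# Longer steps for the Mizuno–Todd–Ye algorithm on monotone and sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mizuno–Todd–Ye method with one affine-scaling predictor and one square-root corrector per iteration is analyzed for $P_*(\kappa)$ horizontal linear complementarity problems of dimension $n\ge2$. We assume that $\kappa$ is known and that a strictly feasible point near the central path is given. For monotone problems every stepsize is at least $\sqrt2/(\sqrt n+1)$, which raises Potra's asymptotic constant from $1.08$ to $\sqrt2$. For general $\kappa$ the gap is halved in $O(\min\{\sqrt n\,(1+\kappa)^{2/3},\,n\sqrt{1+\kappa}\})$ iterations. This improves both terms of the bound $O(\min\{\sqrt n\,(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ of Ma, Végh and Vladu. The gap converges quadratically if a strictly complementary solution exists.

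*Keywords:* Linear complementarity; Interior-point algorithm; Predictor–corrector; Sufficient matrix

## 1. Introduction

The predictor–corrector method of Mizuno, Todd and Ye (MTY) [10] follows the central path by alternating two Newton steps. The predictor moves along the affine-scaling direction with a stepsize $\theta$ and multiplies the path parameter by $1-\theta$. The corrector then restores centrality. A lower bound on $\theta$ therefore gives an upper bound on the number of iterations.

For linear programming, the bound in [10] is about $0.59/\sqrt n$, and quadratic convergence was established in [16]. The method and its local analysis were extended to monotone linear complementarity problems (LCP) in [5,15]. Using larger neighborhoods, Potra [11, Theorem 4.5] obtained $\theta\ge\chi_n/\sqrt n$ for monotone horizontal LCP, where $\chi_n$ increases to about $1.081$. We know of no larger constant for this setting.

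Kojima et al. [7] introduced the $P_*(\kappa)$ problems, which are monotone when $\kappa=0$ and cover all sufficient matrices as $\kappa$ varies [14]. Miao [9] extended MTY to them with $O((1+\kappa)\sqrt n)$ iterations per halving of the gap, and Illés and Nagy [4] generalized the analysis of [11]. Potra [12] obtained the same order as Miao in the wide neighborhood of Ai and Zhang [1]. The linear dependence on $\kappa$ was first improved by Ma, Végh and Vladu [8], whose path-following method halves the gap in
$$O\big(\min\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)\tag{1.1}$$
iterations. This improves on the classical order only when $\kappa$ grows faster than $n^{5/4}$.

How long a step can be guaranteed if each predictor is still followed by a single corrector? Put $\Lambda=1+4\kappa$. For $n\ge2$, known $\kappa$ and a strictly feasible start near the central path, we will show that a version of MTY admits the stepsizes
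$$\theta\ge\max\left\{\frac{\sqrt2}{\Lambda\sqrt n+1},\ \frac{c}{\Lambda^{2/3}\sqrt n},\ \frac{c}{n\sqrt\Lambda}\right\},\tag{1.2}$$
where $c>0$ is an absolute constant. The first term improves the theorem of [11] in its own setting. The second gives a sublinear dependence on $\kappa$ at no cost in $n$. The third lowers the exponent $9/8$ in (1.1) to $1$. Quadratic convergence under strict complementarity is retained. Our proof gives a very small $c$, so the last two terms are of asymptotic interest. We do not treat initialization or the recovery of an exact solution.

The corrector and the proximity measure are due to Darvay [2], and have been used in predictor–corrector methods before, for example in [6]. The first term of (1.2) comes from measuring the one-sided error of this corrector in the $l_1$ norm. The second rests on our main new idea, which is to apply the $P_*(\kappa)$ inequality to a random linear combination of past steps. The randomness occurs only in the proof. For the third we borrow from [8] the idea of building path weights from a theorem of Rump [13] and showing that they change slowly. We use a variant of those weights and prove the properties we need.

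*Conventions.* Products, quotients, absolute values, scalar functions and inequalities act componentwise on vectors. A scalar in a vector formula stands for a constant vector. We write $t^\pm=\max\{\pm t,0\}$, $e$ for the vector of ones, $e_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm.

## 2. The predictor–corrector method

Let $n\ge2$, $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal LCP (HLCP) asks for $z=(x,s)$ with
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0.\tag{2.1}$$
Let $\mathscr L=\{(u,v):Qu+Rv=0\}$. We assume throughout that the problem is $P_*(\kappa)$ for a given $\kappa\ge0$, that is,
$$\sum_i(u_iv_i)^-\le\Lambda\sum_i(u_iv_i)^+\quad\text{for all }(u,v)\in\mathscr L,\qquad\Lambda=1+4\kappa.\tag{2.2}$$
Let $\mathscr F$ be the set of $z\ge0$ with $Qx+Rs=b$, and let $\mathscr F^0$ consist of its positive points. For $\tau>0$ define
$$p=\frac{xs}\tau,\qquad\sigma(z,\tau)=\|1-\sqrt p\|,\qquad\mathscr S(\beta)=\{(z,\tau):z\in\mathscr F^0,\ \sigma(z,\tau)\le\beta\}.$$

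For $z>0$ and $w=(u,v)\in\mathscr L$, we call $\xi=u/x$ and $\zeta=v/s$ the *relative components* of $w$ at $z$, and we put
$$a(z,w)=\xi+\zeta,\qquad d(z,w)=\sqrt{\xi^2+\zeta^2},\qquad\|w\|_z=\|d(z,w)\|.$$
If $a(z,w)=0$, then $uv=-xs\xi^2$, and (2.2) forces $w=0$. Hence for every $a\in\mathbb R^n$ the Newton system
$$u/x+v/s=a,\qquad Qu+Rv=0$$
has a unique solution, which we denote by $W_za$.

The predictor uses the affine-scaling direction $w=(u,v)=W_z(-e)$. With $z(\theta)=z+\theta w$ we have
$$p(\theta):=\frac{x(\theta)s(\theta)}{(1-\theta)\tau}=p+\varphi q,\qquad\varphi=\frac{\theta^2}{1-\theta},\quad q=\frac{uv}\tau=p\,\xi\zeta.\tag{2.3}$$
The longest step within $\mathscr S(\beta)$, for $\beta<1$, is
$$\hat\theta=\sup\{t\in[0,1):(z(\theta),(1-\theta)\tau)\in\mathscr S(\beta)\ \text{ for all }\theta\in[0,t]\},\tag{2.4}$$
with $\hat\theta=0$ if the set is empty. If $\hat\theta=1$, then $z(1)$ solves (2.1). If $0<\hat\theta<1$, the supremum is attained, because $p(\theta)\ge(1-\beta)^2$ along the segment.

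The corrector at $(\bar z,\tau)$, where $\bar p=\bar x\bar s/\tau$, is
$$C(\bar z,\tau)=\bar z+\bar w,\qquad\bar w=W_{\bar z}\big(2\bar p^{-1/2}-2\big).$$
Let $\xi,\zeta$ be the relative components of $\bar w$ at $\bar z$. Since $1+(\xi+\zeta)/2=\bar p^{-1/2}$, the corrected point satisfies
$$p=\bar p(1+\xi)(1+\zeta)=1-\bar p(\xi-\zeta)^2/4.\tag{2.5}$$

The parameters of the method are
$$\beta=\frac1{2\Lambda},\qquad H=\min\{\Lambda^{1/6},\sqrt n\},\qquad\theta_A=\frac{\sqrt2}{\Lambda\sqrt n+1},\qquad\theta_B=\frac c{H\sqrt{\Lambda n}},$$
and $\theta_*=\max\{\theta_A,\theta_B\}$, which is the right-hand side of (1.2). The constant $c$ is fixed in Section 4.

**Algorithm 1.**
Given $(\bar z,\tau_0)\in\mathscr S(\beta)$, set $z^0\leftarrow C(\bar z,\tau_0)$ and $k\leftarrow0$.

**repeat**

- *(predictor step)* At $(z^k,\tau_k)$ compute $w=W_{z^k}(-e)$ and $\hat\theta$. If $\hat\theta=1$, return $z^k+w$. Otherwise set $\theta_k\leftarrow\max\{\hat\theta,\theta_*\}$, $\bar z^k\leftarrow z^k+\theta_kw$ and $\tau_{k+1}\leftarrow(1-\theta_k)\tau_k$.
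- *(corrector step)* Set $z^{k+1}\leftarrow C(\bar z^k,\tau_{k+1})$ and $k\leftarrow k+1$.

**until** the gap is small enough.

A predictor step is called *regular* if $\hat\theta\ge\theta_*$, and *forced* otherwise. A forced step may leave $\mathscr S(\beta)$, and the corrector need not return to it. Our main task is to show that the iterates stay near the path nevertheless.

The constant $1.08$ in [11] is obtained with the outer neighborhood $\delta:=\|\sqrt p-1/\sqrt p\|\le5/6$. In that neighborhood $\sqrt p\le3/2$, so that $\sigma\le\frac35\delta\le\frac12$. It is therefore contained in our neighborhood for $\kappa=0$.

## 3. Some technical results

We call $z>0$ *balanced* if $\max_ix_is_i\le2\min_ix_is_i$. The first estimate is standard.

**Lemma 3.1.** *Let $z$ be balanced, $w\in\mathscr L$, $a=a(z,w)$ and $P=\sum_i(\xi_i\zeta_i)^+$. Then*
$$\|w\|_z\le\|a\|+2\sqrt{\Lambda P}\qquad\text{and}\qquad\|w\|_z\le\sqrt{2\Lambda}\,\|a\|.$$

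**Proof.** Since $z$ is balanced, (2.2) gives $\sum_i(\xi_i\zeta_i)^-\le2\Lambda P$. Thus $\|w\|_z^2=\|a\|^2-2\xi^T\zeta\le\|a\|^2+4\Lambda P$. Both claims follow, since $P\le\|a\|^2/4$. □

In the next lemma the factor $\sqrt\Lambda$ multiplies only the cubes of the norms $\|\varepsilon^j\|$. This is the source of the exponent $2/3$.

**Lemma 3.2.** *Let $z$ be balanced, $w^0,\dots,w^m\in\mathscr L$, $a^j=a(z,w^j)$ and $d^j=d(z,w^j)$. Suppose that*
$$\sum_{j=0}^m|a^j|\le\alpha+\sum_{j=1}^m\varepsilon^jd^j$$
*for some vectors $\alpha,\varepsilon^1,\dots,\varepsilon^m\ge0$. Then*
$$\|d^0\|\le12\sqrt\Lambda\,\|\alpha\|+\sum_{j=1}^m\Big(4\|\varepsilon^j\|+12000\sqrt\Lambda\,j^9\|\varepsilon^j\|^3\Big)\|d^j\|.$$

**Proof.** Let $t_0,\dots,t_m$ be independent and uniform on $[-1,1]$. Put $w=\sum_jt_jw^j$, and let $\xi,\zeta,a,d,P$ refer to $w$. For any seminorm $N$ on $\mathscr L$ and any $r\ge0$,
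$$\Pr\{N(w)<rN(w^j)\}\le r.\tag{3.1}$$
Indeed, when the other coefficients are fixed, the triangle inequality shows that the values of $t_j$ in this event form a set of diameter at most $2r$.

Put $\omega^j=4j^2\varepsilon^j$ for $j\ge1$. Since $\sum_j1/(4j^2)\le1/2$, the hypothesis gives
$$|a_i|\le\max\Big\{2\alpha_i,\ \max_{j\ge1}\omega_i^jd_i^j\Big\}.$$
Let $E_{ij}$ be the event $d_i<\omega_i^jd_i^j$. By (3.1) its probability is at most $\omega_i^j$. If $\xi_i\zeta_i>0$, then $d_i<|a_i|$ and $\xi_i\zeta_i\le a_i^2/4$. Therefore
$$P\le\|\alpha\|^2+\frac14\sum_{i,j}(\omega_i^jd_i^j)^2\,\mathbf 1_{E_{ij}}.\tag{3.2}$$

Call the pair $(i,j)$ *heavy* if
$$\omega_i^j>h_j:=8j^2\|\omega^j\|^2=128j^6\|\varepsilon^j\|^2,$$
and *light* otherwise. Put $S=\sum_jh_j^3\|d^j\|^2$. Each of the following three events has probability at most $1/4$.

1. *Some $E_{ij}$ with $(i,j)$ heavy occurs.* For each $j$ with $\omega^j\ne0$, the heavy entries $\omega_i^j$ sum to at most $\|\omega^j\|^2/h_j=1/(8j^2)$. Now use the union bound.
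2. *The light pairs contribute more than $4S$ to the sum in (3.2).* Their expected contribution is at most $\sum_{\rm light}(\omega_i^j)^3(d_i^j)^2\le S$. Now use Markov's inequality.
3. *$\|d\|<\|d^0\|/4$.* This is a case of (3.1).

Choose an outcome outside all three events. Then $P\le\|\alpha\|^2+S$, and Lemma 3.1 yields
$$\frac{\|d^0\|}4\le\|d\|\le\|\alpha\|+\sum_j\|\varepsilon^j\|\,\|d^j\|+2\sqrt\Lambda\,\big(\|\alpha\|+\sqrt S\big).$$
The claim follows from $\sqrt S\le128^{3/2}\sum_jj^9\|\varepsilon^j\|^3\|d^j\|$ and $8\cdot128^{3/2}<12000$. □

The next two lemmas are needed only when $H=\sqrt n$. As in [8], we rely on the following result.

**Rump's theorem** ([13]; see also [8, Theorem 2.10]). *Let $A$ be a real square matrix and $r>0$. Suppose that $|Ah|=\lambda|h|$ has no solution with real $h\ne0$ and $\lambda>r$. Then for all distinct indices $i_1,\dots,i_m$, $m\ge1$,*
$$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_mi_1}|\le\big((3+2\sqrt2)r\big)^m.$$

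For $z>0$, let $T=T(z)$ be the matrix that maps $a$ to the relative component $\xi$ of $W_za$. It satisfies Rump's hypothesis with $r=1$. Indeed, if $|Th|=\lambda|h|$ with $\lambda>1$, then $W_zh$ has $\xi\zeta=\xi h-\xi^2\le(\lambda-\lambda^2)h^2$, so $h=0$ by (2.2).

Consider the directed graph on $\{1,\dots,n\}$ with an additional sink $*$, in which the arcs leaving $j$ have the weights
$$G(j,i)=|T_{ij}|/41,\qquad G(j,*)=\|W_ze_j\|_z>0.$$
The weight of a walk is the product of the weights of its arcs. A closed walk decomposes into cycles, so by Rump's theorem
$$\text{a closed walk with }m\text{ arcs has weight at most }4^{-m}.\tag{3.3}$$
Hence the largest weight $\pi_j=\pi_j(z)$ of a walk from $j$ to $*$ is attained on a simple path, and
$$\pi_j=\max\Big\{\|W_ze_j\|_z,\ \max_i\pi_i|T_{ij}|/41\Big\}.\tag{3.4}$$
We define a norm on $\mathscr L$ by $M(z,w)=\max\{\|w\|_z,\ \|\pi(z)\,d(z,w)\|_\infty\}$.

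**Lemma 3.3.** *If $z$ is balanced, then for every $a\in\mathbb R^n$*
$$M(z,W_za)\le83\|\pi a\|_1\qquad\text{and}\qquad M(z,W_za)\le3500\sqrt\Lambda\,\|a\|.$$

**Proof.** We have $d(z,W_za)\le2|Ta|+|a|$. By (3.4), $\pi_i|(Ta)_i|\le41\|\pi a\|_1$ and $\|W_za\|_z\le\|\pi a\|_1$. This proves the first bound.

For the second, let $\|a\|=1$ and fix $i$. Let $i=i_0,\dots,i_m,*$ be a simple path of weight $\pi_i$. Choose a linear functional $\ell$ with $|\ell(h)|\le\|W_zh\|_z$ for all $h$ and $\ell(e_{i_m})=G(i_m,*)$. Define a matrix $A$ of order $n+1$ by
$$A(h,h_0)=\big(T(h+a'),\ \ell(h)\big),\qquad a'=h_0a/\sqrt\Lambda.$$

We check Rump's hypothesis for $A$ with $r=7$. Suppose that $|A(h,h_0)|=\lambda|(h,h_0)|$ with $\lambda>7$, and let $w=W_z(h+a')$. Its relative components satisfy $|h|\le|\xi|/2$, whence
$$\xi\zeta=\xi(h+a'-\xi)\le|\xi a'|-\xi^2/2\le(a')^2/2.$$
Lemma 3.1 gives $\|w\|_z\le\frac12\|w\|_z+(1+\sqrt2)|h_0|$, so $\|w\|_z\le5|h_0|$. Then
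$$\lambda|h_0|=|\ell(h)|\le\|w\|_z+\|W_za'\|_z\le7|h_0|.$$
Thus $h_0=0$, $w=0$ and $h=0$, as required.

Apply Rump's theorem to the cycle formed by the new index and $i_0,\dots,i_m$. Since $7(3+2\sqrt2)<41$, we get $\Lambda^{-1/2}|(Ta)_i|\,41^m\pi_i\le41^{m+2}$, that is,
$$\pi_i|(Ta)_i|\le41^2\sqrt\Lambda.$$
Taking $a=e_j$ and using (3.4) and Lemma 3.1, we also get $\pi_j\le41\sqrt\Lambda$. The second bound follows because $2\cdot41^2+41<3500$ and $\|W_za\|_z\le\sqrt{2\Lambda}$. □

**Lemma 3.4.** *Let $z>0$, $w\in\mathscr L$ and $d=d(z,w)$ with $\|d\|_1\le1/2$. Then*
$$\pi(z+w)\le\exp(334\|d\|_1)\,\pi(z).$$

**Proof.** Put $f=\log(1+\xi)$ and $g=\log(1+\zeta)$, so that $|f|,|g|\le2d$. Join $z$ to $z+w$ by the curve $z_t=(x\exp(tf),\,s\exp(tg))$, $0\le t\le1$. Differentiating the Newton system along it gives
$$\frac{\mathrm d}{\mathrm dt}W_{z_t}e_j=W_{z_t}\big((f-g)(Te_j)+g_je_j\big),$$
$$\dot T_{ij}=\sum_l(f_l-g_l)T_{il}T_{lj}+(g_j-f_i)T_{ij}.$$
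Set $d_*=\|d\|_\infty$. The logarithm of the norm $\|\cdot\|_{z_t}$ of a fixed nonzero vector changes at rate at most $2d_*$. Hence every arc $(j,i)$ of positive weight, including an arc to the sink, satisfies
$$\frac{|\dot G(j,i)|}{G(j,i)}\le164\sum_{l=1}^nd_l\,\frac{G(j,l)G(l,i)}{G(j,i)}+2d_j+2d_i.\tag{3.5}$$

Fix $t$, a vertex $l\le n$, and a simple path $i_0,\dots,i_{m+1}=*$ of weight $\pi_{i_0}(z_t)$. Put
$$r_k=\frac{G(i_k,l)\,G(l,i_{k+1})}{G(i_k,i_{k+1})},\qquad0\le k\le m.$$
The path has maximum weight among all walks, so $r_k\le1$. Let $\Gamma(k,k')$ denote the weight of the subpath from $i_k$ to $i_{k'}$. For $k<k'$,
$$r_kr_{k'}=\frac{G(i_k,l)\,G(l,i_{k'+1})}{\Gamma(k,k'+1)}\cdot\Big[G(l,i_{k+1})\,\Gamma(k+1,k')\,G(i_{k'},l)\Big]\le4^{-(k'-k+1)}.$$
Here the fraction is at most $1$ by maximality, and the bracket is bounded by (3.3). If $r_{k_0}$ is the largest of the $r_k$, it follows that $r_k\le2^{-|k-k_0|-1}$ for $k\ne k_0$. Thus $\sum_kr_k\le2$.

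Summing (3.5) over the path bounds the logarithmic derivative of its weight by $(328+6)\|d\|_1$. The positive function $\pi_{i_0}(z_t)$ is a maximum of finitely many Lipschitz path weights, and almost everywhere its derivative equals that of a maximizing path. Integration over $t$ completes the proof. □

We now consider a sequence of steps in which a right-hand side may contain the second-order errors of the two preceding steps.

**Proposition 3.5.** *There is an absolute constant $c_1\in(0,10^{-4}]$ with the following property. Put $\eta=c_1/H$. Let $y^0,\dots,y^{k-1}$ be balanced points and let $w^1,\dots,w^k\in\mathscr L$. Write $a^j=a(y^{j-1},w^j)$ and $d^j=d(y^{j-1},w^j)$, and assume that*
$$y^j=y^{j-1}+w^j,\qquad\|d^j\|\le\eta\qquad(1\le j<k).$$
*Let $J\subset\{1,\dots,k\}$ contain $k$. Put $\hat d^j=d^j$ for $j\in J$ and $\hat d^j=0$ for all other integers $j$. If*
$$|a^j|\le\alpha^j+2(\hat d^{j-1})^2+2(\hat d^{j-2})^2\qquad(j\in J)\tag{3.6}$$
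*for some vectors $\alpha^j\ge0$, then*
$$\|d^k\|\le7000\sqrt\Lambda\,A_k,\qquad\text{where }A_k=\max_{j\in J,\ j\le k}(3/4)^{k-j}\|\alpha^j\|.$$

**Proof.** We use induction on $k$, noting that $A_{k-j}\le(4/3)^jA_k$ when $k-j\in J$.

*Case 1: $H=\Lambda^{1/6}$.* Put $\nu=\exp(2\eta)$, and take $c_1$ so small that $\nu^7\le9/8$. For $0\le j<k$ let
$$D^j=d^{k-j}+\dots+d^{k-1},\qquad D^0=0,$$
so that $\|D^j\|\le j\eta$. Let $\tilde w^j=2^{-j}w^{k-j}$ if $k-j\in J$, and $\tilde w^j=0$ otherwise. Put $\tilde a^j=a(y^{k-1},\tilde w^j)$ and $\tilde d^j=d(y^{k-1},\tilde w^j)$.

Changing the base point from $y^{k-j-1}$ to $y^{k-1}$ multiplies the two relative components by positive vectors $r,r'$ with $|\log r|,|\log r'|\le2D^j$. In particular $\nu^{-j}\le r,r'\le\nu^j$ and $|r-r'|\le4\nu^jD^j$. Since $r\xi+r'\zeta=r'(\xi+\zeta)+(r-r')\xi$, we obtain for $k-j\in J$
$$(2\nu)^{-j}d^{k-j}\le\tilde d^j\le(\nu/2)^jd^{k-j},\qquad|\tilde a^j|\le(\nu/2)^j|a^{k-j}|+4\nu^{2j}D^j\tilde d^j.$$
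For $i\in\{1,2\}$ and $l=j+i<k$, the inequality $\hat d^{k-l}\le D^l$ gives
$$2(\nu/2)^j(\hat d^{k-l})^2\le2^{i+1}\nu^{2l}D^l\tilde d^l.$$
Inserting (3.6) and summing over $j$, we see that the vectors $\tilde w^j$ satisfy the hypothesis of Lemma 3.2 at $y^{k-1}$ with
$$\alpha=\sum_{j:\,k-j\in J}(\nu/2)^j\alpha^{k-j},\qquad\varepsilon^j=16\nu^{2j}D^j.$$

Here $\|\alpha\|\le4A_k$ and $\|\varepsilon^j\|\le16j\nu^{2j}\eta$. The induction hypothesis gives $\|\tilde d^j\|\le7000\sqrt\Lambda\,(2\nu/3)^jA_k$ for $j\ge1$. Since $\eta\le c_1$, $\sqrt\Lambda\,\eta^3=c_1^3$ and $2\nu^7/3\le3/4$, Lemma 3.2 yields
$$\|d^k\|\le\sqrt\Lambda\,A_k\Big(48+7000\sum_{j\ge1}\big(64jc_1+12000\cdot16^3j^{12}c_1^3\big)(3/4)^j\Big).$$
The series is at most $1/2$ for a sufficiently small absolute constant $c_1$, which closes the induction.

*Case 2: $H=\sqrt n$.* Now $\|d^j\|_1\le c_1$ for $j<k$. Put $M_j=M(y^{j-1},w^j)$ for $j\in J$ and $M_j=0$ otherwise. We prove the stronger bound $M_k\le7000\sqrt\Lambda\,A_k$. By Lemma 3.4, for $i\in\{1,2\}$,
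$$\|\pi(y^{k-1})(\hat d^{k-i})^2\|_1\le\exp(668c_1)\,c_1M_{k-i}\le2c_1M_{k-i}.$$
By (3.6), $a^k$ is the sum of a vector dominated by $\alpha^k$ and a vector dominated by $2(\hat d^{k-1})^2+2(\hat d^{k-2})^2$. Apply the $l_2$ bound of Lemma 3.3 to the former and the $l_1$ bound to the latter:
$$M_k\le3500\sqrt\Lambda\,A_k+332c_1(M_{k-1}+M_{k-2}).$$
The induction closes because $332c_1(4/3+16/9)\le1/2$. □

## 4. Polynomial complexity

We fix $c=c_1/28000$. The first two lemmas describe a corrector that starts in $\mathscr S(\beta)$ and the predictor that follows it.

**Lemma 4.1.** *If $(\bar z,\tau)\in\mathscr S(\beta)$, then $z=C(\bar z,\tau)$ satisfies*
$$z\in\mathscr F^0,\qquad p\le1,\qquad\|1-p\|_1\le\beta/2.\tag{4.1}$$

**Proof.** Let $\bar w=(\bar u,\bar v)$ be the corrector direction. Since $\bar p(\xi+\zeta)^2/4=(1-\sqrt{\bar p})^2$, we have $\bar u\bar v/\tau\le(1-\sqrt{\bar p})^2$. By (2.5), $p\le1$ and
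$$1-p=(1-\sqrt{\bar p})^2-\bar u\bar v/\tau.$$
Summing and using (2.2), we get $\|1-p\|_1\le\beta^2+(\Lambda-1)\beta^2=\beta/2$. In particular $p>0$. The vectors $1+\xi$ and $1+\zeta$ have a positive product and a positive sum, so $z>0$. □

**Lemma 4.2.** *If $(z,\tau)$ satisfies (4.1), then $\sigma(z,\tau)\le\beta/\sqrt3$ and $\hat\theta\ge\theta_A$.*

**Proof.** Put $N=\Lambda\sqrt n\ge\sqrt2$. For $0\le\theta\le\theta_A$,
$$\varphi\le\frac2{(N+1)(N+1-\sqrt2)}\le\frac2{N^2+3/8}.$$
In (2.3) we have $q\le p/4\le1/4$, so $\|q^-\|_1\le\Lambda n/4=\beta N^2/2$ by (2.2). Hence
$$\|(1-p(\theta))^+\|_1\le\frac\beta2(1+\varphi N^2)\le\frac{3\beta}2\le1-(1-\beta)^2.$$
Thus $\sqrt{p(\theta)}\ge1-\beta\ge1/2$, and $z(\theta)>0$ by continuity.

A component with $p_i(\theta)\le1$ therefore satisfies
$$\big(1-\sqrt{p_i(\theta)}\big)^2\le\frac{2\beta}3\big(1-p_i(\theta)\big).$$
Every other component satisfies $0<\sqrt{p_i(\theta)}-1\le\varphi/8$. Using $n=4\beta^2N^2$ and $\varphi N^2\le2$, we conclude that
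$$\|1-\sqrt{p(\theta)}\|^2\le\frac{\beta^2}3(1+\varphi N^2)+\frac{n\varphi^2}{64}\le\frac{\beta^2}3\Big(1+\varphi\big(N^2+\tfrac38\big)\Big)\le\beta^2.$$
This proves $\hat\theta\ge\theta_A$. The choice $\theta=0$ gives the other assertion. □

We can now prove the main result.

**Theorem 4.3.** *Let $n\ge2$, let the HLCP be $P_*(\kappa)$, and let $(\bar z,\tau_0)\in\mathscr S(\beta)$. Then Algorithm 1 is well defined, and the following hold until it stops.*

(i) *$z^k\in\mathscr F^0$, $\ x^ks^k\le\tau_k$, $\ \|1-x^ks^k/\tau_k\|_1\le1/4$, and $(\bar z^k,\tau_{k+1})\in\mathscr S(1/2)$.*

(ii) *$\tau_{k+1}=(1-\theta_k)\tau_k$, where*
$$\theta_k\ge\theta_*=\max\left\{\frac{\sqrt2}{\Lambda\sqrt n+1},\ \frac c{\Lambda^{2/3}\sqrt n},\ \frac c{n\sqrt\Lambda}\right\}.$$

(iii) *For $0<\epsilon\le1/2$, the inequality $(x^k)^Ts^k\le\epsilon n\tau_0$ holds after*
$$O\Big(\min\big\{\sqrt n\,(1+\kappa)^{2/3},\ n\sqrt{1+\kappa}\big\}\log(1/\epsilon)\Big)$$
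*iterations, with an absolute implied constant.*

*If $\theta_A\ge\theta_B$, in particular if $\kappa=0$, then every predictor step is regular.*

**Proof.** Once the algorithm is known to be well defined, (ii) holds by construction, and (iii) follows from (i) and (ii). We prove that it is well defined and that (i) holds. Note that $\theta_A\ge\beta/\sqrt n$, so $\theta_A\ge\theta_B$ when $\kappa=0$.

If $\theta_A\ge\theta_B$, Lemmas 4.1 and 4.2 show by induction that every predictor step is regular and every $(z^k,\tau_k)$ satisfies (4.1). This gives (i).

Now let $\theta_B>\theta_A$, and put $\rho=\theta_B\sqrt n=c/(H\sqrt\Lambda)$. Then $\beta\le\rho\le c$. Cut the run at its regular predictor steps, and call the remaining pieces *stages*. A stage starts in $\mathscr S(\beta)$ and alternates between correctors and forced predictors.

Fix a stage. Denote its points by $y^0,y^1,\dots$ and its steps by $w^j=y^j-y^{j-1}$, so that odd $j$ correspond to correctors. Let $p^j$ be the vector $xs/\tau$ at $y^j$, with the value of $\tau$ current there. Let $a^j,d^j,\eta$ be as in Proposition 3.5. We claim that
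$$y^j\in\mathscr F^0,\quad0.9\le p^j\le1.1\quad(j\ge0),\qquad\|d^j\|\le\eta\quad(j\ge1).\tag{4.2}$$

The claim holds for $j=0$ because $\beta\le c$. Suppose that it holds for all $j<m$. Then $y^0,\dots,y^{m-1}$ are balanced and $w^m$ is defined. Using $|\xi\zeta|\le d^2/2$, $(\xi-\zeta)^2\le2d^2$ and $\theta_B\le1/2$ in (2.5) and (2.3), we get for $1\le j\le m$
$$0\le1-p^j\le(d^j)^2\quad(j\text{ odd}),\qquad|p^j-p^{j-1}|\le(d^j)^2\quad(j\text{ even}).\tag{4.3}$$

The first corrector has $\|a^1\|\le4\beta\le4\rho$. A forced predictor has $a^j=-\theta_Be$, so $\|a^j\|=\rho$. For these steps take $\alpha^j=|a^j|$. For odd $j$ with $3\le j\le m$ take $\alpha^j=0$, which is allowed because
$$|a^j|=2\big|(p^{j-1})^{-1/2}-1\big|\le2|1-p^{j-1}|\le2(d^{j-1})^2+2(d^{j-2})^2.\tag{4.4}$$
Proposition 3.5 with $J=\{1,\dots,m\}$ now gives
$$\|d^m\|\le28000\sqrt\Lambda\,\rho=\eta.$$
Since $\eta<1$, the point $y^m$ is positive. By (4.3), $\|1-p^m\|_1\le2\eta^2$. This proves (4.2).

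Finally, $p^m\le1$ for odd $m$, and $\|1-\sqrt{p^m}\|\le\|1-p^m\|_1\le2\eta^2$ for all $m\ge1$. A regular predictor ends in $\mathscr S(\beta)\subset\mathscr S(1/2)$. Hence (i) holds throughout the run. □

For monotone problems the theorem gives $\theta_k\ge\chi_n/\sqrt n$ with $\chi_n=\sqrt{2n}/(\sqrt n+1)$. The table compares this with the lower bounds reported in [11].

| $n$ | $2$ | $400$ | $9000$ | $\to\infty$ |
|---|---|---|---|---|
| Potra [11] | 0.71 | 1.05 | 1.075 | 1.08 |
| Theorem 4.3 | 0.82 | 1.34 | 1.39 | $\sqrt2$ |

The following example limits further improvement of the stepsize. Let $f=(\Lambda^{-1/2},1,\dots,1)^T$ and $F=\operatorname{diag}(f)$, and let $U$ be orthogonal with $Uf=\|f\|e_1$. Take
$$Q=(I-U)F,\qquad R=-(I+U)F,\qquad b=Qe+Re.$$
On $\mathscr L$ we have $F(u-v)=UF(u+v)$. Hence $\sum_if_i^2u_iv_i=0$, which implies (2.2). At the central point $(e,e)$ the affine-scaling direction has $u_1=-(1+\sqrt\Lambda\,\|f\|)/2$. Every feasible stepsize there satisfies
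$$\theta\le\frac2{1+\sqrt{1+\Lambda(n-1)}}.$$
Thus our stepsize bound is within a factor $\sqrt2$ of the best possible for $\kappa=0$, and within a factor $O(H)$ in general. We do not know whether the factor $H$ can be removed.

## 5. Quadratic convergence

We now assume that the HLCP has a strictly complementary solution $z^\#$, so that $x^\#+s^\#>0$, and that Algorithm 1 runs indefinitely. Then $\tau_k\to0$ by Theorem 4.3. The implied constants in this section may depend on the problem and on $\tau_0$. The following estimate is known (see [9,15]), and we include a short proof.

**Lemma 5.1.** *The vector $q^k$ defined by (2.3) at $(z^k,\tau_k)$ satisfies $q^k=O(\tau_k)$.*

**Proof.** We omit the index $k$. By Theorem 4.3(i), $3/4\le p\le1$, so $z$ is balanced. We have
$$(x-x^\#)(s-s^\#)=xs-xs^\#-x^\#s\le xs.$$
Applying (2.2) to $z-z^\#$ gives $x^Ts^\#+s^Tx^\#\le\Lambda n\tau$. Hence $z$ is $O(\tau)$ in every position where $z^\#$ vanishes.

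By Hoffman's theorem [3], the distance to the solution set of a fixed consistent linear system is at most a constant times the constraint violation. So there is $z^*\in\mathscr F$ that vanishes in all these positions and satisfies $z-z^*=O(\tau)$. In particular $x^*s^*=0$.

Let $w$ be the affine-scaling direction and put $w'=w-(z^*-z)\in\mathscr L$. Then
$$a(z,w')=1-\frac{x^*}x-\frac{s^*}s=\frac{(x-x^*)(s-s^*)}{xs}=O(\tau),$$
and $\|w'\|_z=O(\tau)$ by Lemma 3.1. If $x_i^*=0$, the relative components of $w$ therefore satisfy $\xi_i=-1+O(\tau)$ and $\zeta_i=-1-\xi_i=O(\tau)$. The case $s_i^*=0$ is symmetric. Thus $q=p\,\xi\zeta=O(\tau)$. □

**Theorem 5.2.** *Under the hypotheses of Theorem 4.3, suppose that the HLCP has a strictly complementary solution and that Algorithm 1 does not stop. Then only finitely many predictor steps are forced, and*
$$\tau_{k+1}=O(\tau_k^2),\qquad(x^{k+1})^Ts^{k+1}=O\Big(\big((x^k)^Ts^k\big)^2\Big).$$

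**Proof.** Call $k$ *good* if $\sigma(z^k,\tau_k)\le\beta/\sqrt3$. By Lemmas 4.1 and 4.2, $k+1$ is good whenever the $k$th predictor step is regular.

Let $k$ be good and let $\varphi\|q^k\|\le\beta/4$. Since $p\ge3/4$, we have $p(\theta)>0$ and
$$\|1-\sqrt{p(\theta)}\|\le\frac\beta{\sqrt3}+\frac2{\sqrt3}\,\varphi\|q^k\|<\beta.$$
Consequently $\hat\theta^2\|q^k\|/(1-\hat\theta)\ge\beta/4$, and Lemma 5.1 gives
$$1-\hat\theta\le4\|q^k\|/\beta=O(\tau_k).\tag{5.1}$$
Since $\theta_*<1$, a sufficiently large good index has a regular predictor step. All later indices are then good as well.

It remains to show that there are infinitely many good indices. This is clear if infinitely many predictor steps are regular. Otherwise $\theta_B>\theta_A$ and the run ends with an infinite stage, for which we use the notation of Theorem 4.3. By (4.3) and (4.4), for odd $j\ge3$,
$$|a^j|\le\alpha^j+2(d^{j-2})^2,\qquad\alpha^j:=2|p^{j-1}-p^{j-2}|.$$
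All predictors in this stage have the stepsize $\theta_B$, so $\alpha^j\to0$ by (2.3) and Lemma 5.1. Apply Proposition 3.5 with $\alpha^1=|a^1|$ and with $J$ consisting of the odd indices only. It gives $\|d^j\|\to0$ along odd $j$. By (4.3), $\sigma(z^k,\tau_k)\to0$, so there are again infinitely many good indices.

Hence for all large $k$ the predictor step is regular and (5.1) holds, which gives $\tau_{k+1}=O(\tau_k^2)$. The assertion about the gap follows from $\frac34n\tau_k\le(x^k)^Ts^k\le n\tau_k$. □
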